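# STOCHASTIC LEARNING IN POPULATION GAMES: A SHORT PROOF OF FAST CONVERGENCE

Claude

*Autonomous unpublished manuscript*

Arieli and Young (2016) proved that, under aggregate shocks, better reply dynamics in a generic weakly acyclic game come close to Nash equilibrium in a time that does not grow with the population. We give a short, self-contained proof of this theorem, including its explicit bound. The proof works with the finite population and uses no differential equations or stochastic approximation. While only one kind of switch is permitted, the number of people who make it has a monotone distribution, so the probabilities that matter can be bounded by counting outcomes. The argument yields a somewhat sharper bound and an explicit threshold for the population size. We also give a brief proof of the companion theorem that convergence can be exponentially slow without aggregate shocks.

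KEYWORDS: Population games, weak acyclicity, aggregate shocks, convergence time.

## 1. OVERVIEW

NASH EQUILIBRIUM IS A USEFUL PREDICTION for a large population only if its members can get near it in a reasonable time. A natural place to study this issue is the class of weakly acyclic games, in which better replies can lead from any pure profile to an equilibrium (Young (1993)). The class is large. Among games that have a pure equilibrium and no indifferences, the weakly acyclic fraction tends to one as the number of players grows (Johnston, Savery, Scott, and Tarbush (2026)).

The existence of a path says little about how long a population takes to find it. Ellison, Fudenberg, and Imhof (2016) obtained bounds that are uniform in the population size when a suitable Lyapunov function is available. Arieli and Young (2016), henceforth AY, treated weakly acyclic games in general. They showed that convergence can take exponentially long when all randomness is idiosyncratic (their Theorem 1). Their central result is that aggregate shocks make the convergence time bounded in almost every weakly acyclic game (their Theorem 2), with an explicit bound that is polynomial in the inverse precision (their Theorem 3).

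The only proof of this result that we know is the original one, which takes twelve lemmas and extends over three appendices. It builds a trajectory of a controlled differential equation and estimates the duration of each leg. It then adapts the approximation theory of Benaïm and Weibull (2003) to show that the finite population can track that trajectory.

The proof given here prescribes neither a trajectory nor a timetable. It rests on two counting lemmas. Suppose that for a while the shocks permit just one kind of switch. The first lemma bounds the probability of any set of outcomes from below in terms of its size. The second shows that few outcomes leave the players nearly indifferent. At each stage it is therefore enough to count the acceptable outcomes, and it does not matter which one occurs.

Much is owed to AY. The model, the genericity condition, and Theorems 1–3 are theirs. So is the general route to equilibrium: disregard rare strategies, amplify a payoff difference by doubling, eliminate strategies one at a time, and follow a pure better reply path. The inequality inside our Lemma 2 is a version of their Lemma 6 and Remark B.1, and we prove it afresh. What is new is the reduction to counting, which replaces the mean-field approximation, the compactness covering, and the construction of continuous paths with its case analysis. The other devices are standard: the pure death process, exponential killing, exponential drift estimates (Hajek (1982)), and payoff perturbation in the spirit of Harsanyi (1973). No result of AY is assumed.

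Sections 2 and 3 set out the model. Section 4 proves the slow convergence theorem, and nothing later depends on it. Section 5 states the fast convergence theorems, and Section 6 proves them. The Appendix verifies that the genericity condition holds for almost all payoffs.

## 2. PRELIMINARIES

### 2.1. *Population Games*

Let $G$ be a finite game with $n\ge2$ players, strategy sets $S^p$, payoff functions $u^p$, and more than one pure profile. Put $M=\sum_p|S^p|$.

DEFINITION 1: $G$ is *weakly acyclic* if every pure profile can be joined to a pure Nash equilibrium by a sequence of strictly profitable unilateral deviations. We write $B$ for the least number of deviations that suffices for every profile.

Each player $p$ is replaced by a population of $N$ individuals. A *state* is a point $x\in\chi=\prod_p\Delta(S^p)$, where $x^p_i$ is the share of population $p$ that uses strategy $i$. The states whose shares are multiples of $1/N$ form the set $\chi^N$, and pure profiles are identified with vertices of $\chi$. A population is *mixed* if it uses at least two strategies.

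Strategy $i$ earns $u^p_i(x)=u^p(e_i,x^{-p})$. The *gain* from the switch $i\to j$ is
$$g^p_{ij}(x)=u^p_j(x)-u^p_i(x),$$
which does not depend on $x^p$. The *deviation* of $x$ from equilibrium is
$$d(x)=\max_p\,\max_{j\in S^p}\,\sum_i x^p_i\,g^p_{ij}(x).\tag{1}$$
Let $\tilde d(x)$ be the same maximum, restricted to the pairs $(p,j)$ with $x^p_j>0$.

Write $\|x-y\|=\sum_{p,i}|x^p_i-y^p_i|$. If all gains lie in $[-1,1]$, then
$$|g^p_{ij}(x)-g^p_{ij}(y)|\le\|x-y\|\quad\text{and}\quad|d(x)-d(y)|\le\|x-y\|.\tag{2}$$
Indeed, each gain and each sum in (1) is the expectation of a $[-1,1]$-valued function under the product distribution $x$, and one can pass from $x$ to $y$ one population at a time.

### 2.2. *Genericity*

For $p\ne q$, distinct $i,j\in S^p$, and distinct $l,k\in S^q$, define the *cross effect*
$$C^{pq}_{ij,lk}(x)=g^p_{ij}(e_k,x^{-q})-g^p_{ij}(e_l,x^{-q}).$$
When a share $h$ of population $q$ switches from $l$ to $k$, the gain $g^p_{ij}$ changes by exactly $h\,C^{pq}_{ij,lk}(x)$. In this notation, AY's condition reads as follows.

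DEFINITION 2: $G$ is *$\delta$-generic* if, for every population $q$:

(a) the payoffs to $q$ at any two distinct pure profiles are at least $\delta$ apart;

(b) whenever $\tilde d(x)\le\delta$ and some population other than $q$ is mixed, there is a $p\ne q$ such that, for all distinct $l,k\in S^q$, some $i,j$ used in $x^p$ satisfy $|C^{pq}_{ij,lk}(x)|\ge\delta$.

The condition weakens as $\delta$ decreases. The supremum of the admissible $\delta$ is the *interdependence index* $\delta_G$.

PROPOSITION 1 (AY, Proposition 2): *For fixed strategy sets, $\delta_G>0$ for Lebesgue almost all payoffs.*

A direct proof is given in the Appendix.

## 3. THE LEARNING DYNAMIC

Individuals receive revision opportunities from independent Poisson clocks of rate one. At such an opportunity, a member of $p$ who uses $i$ switches to $j$ with probability $\rho^p_{ij}(x)$. This probability is a Lipschitz function of $(u^p_i(x),u^p_j(x))$, and it is positive exactly when $g^p_{ij}(x)>0$. The family $\rho$ is a *revision protocol*. It is *responsive with rate* $\lambda>0$ if $\rho^p_{ij}\ge\lambda g^p_{ij}$ throughout. We write $X(t)\in\chi^N$ for the state at time $t$.

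Aggregate shocks attach a *gate* to each switch $i\to j$ of each population, and the switch can be made only while its gate is open. Each gate is reset by a fair coin at rate one, so it flips at rate $1/2$. The gates are independent of one another and of the individual clocks. There are $v\le M^2$ of them. It makes no difference below whether $i\to j$ and $j\to i$ share a gate, since at most one of the two is profitable. The gates and the state together form a finite Markov chain $Y(t)$.

## 4. CONVERGENCE TIME WITHOUT AGGREGATE SHOCKS

AY's example is the following weakly acyclic game $\Gamma_{\gamma,\sigma}$, where $\gamma,\sigma\in(0,1)$. Players 1 and 2 have strategies $1,2,3$, read modulo 3, and player 3 chooses $\mathcal L$ or $\mathcal R$.

- Under $\mathcal L$, either of the first two players earns $-1$ from $i$ against $i$, earns $\gamma$ from $i$ against $i+1$, and earns $0$ otherwise. Player 3 earns $0$ if the others play $(2,1)$, and $1$ otherwise.
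- Under $\mathcal R$, player 3 earns $\sigma$. The others earn $2$ at $(2,1)$, and $0$ otherwise.

THEOREM 1 (AY): *Suppose there are no aggregate shocks. For every revision protocol there are $\gamma,\sigma,\varepsilon>0$ such that, from a suitable initial state of $\Gamma_{\gamma,\sigma}$, the expected time until $d(X(t))\le\varepsilon$ is at least exponential in $N$.*

PROOF: Let $x,y$ be the states of populations 1 and 2, and put $P=x\cdot y$ and $Q=x_2y_1$. For now, hold population 3 at $\mathcal L$, so that $u^1_i=\gamma y_{i+1}-y_i$ and $u^2_i=\gamma x_{i+1}-x_i$. The drifts (expected rates of change) $\dot P$ and $\dot Q$ are continuous in $(x,y,\gamma)$. They do not depend on $N$, because $P$ and $Q$ are bilinear.

When $\gamma=0$, both players earn $-P$, so $\dot P<0$ away from the equilibria of this two-player game. At an equilibrium, $P=\min_i y_i$. If this is positive, player 2 is indifferent, so $x$ is uniform and $P=1/3$. By compactness we can therefore fix $\gamma\in(0,1)$ such that $\dot P<0$ whenever $1/8\le P\le1/4$.

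At the single state with $Q=1$ we have $\dot Q<0$, since population 1 gains from $2\to3$. Fix $\sigma\in(0,1/8)$ such that $\dot Q<0$ whenever $Q\ge1-2\sigma$. Choose $c\in(0,1]$ such that the two drifts are at most $-2c$ on these respective compact sets.

Start from the pure profile $(1,2,\mathcal L)$, where $P=Q=0$. Put $H_1=P-1/4$ and $H_2=Q-1+\sigma$, and let $\tau$ be the first time that either is nonnegative. Before $\tau$, strategy $\mathcal L$ earns $1-Q>\sigma$, so population 3 does stay at $\mathcal L$. Switches occur at total rate at most $2N$, and each changes $H_a$ by at most $1/N$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the drift of $e^{cNH_a}$ is at most
$$e^{cNH_a}\,(cN\dot H_a+2c^2N).$$
This is nonpositive if $-\sigma\le H_a<0$, and at most $4Ne^{-c\sigma N}$ if $H_a<-\sigma$. The sum $e^{cNH_1}+e^{cNH_2}$ starts below $2e^{-c\sigma N}$ and is at least $1$ at time $\tau$. Dynkin's formula gives
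$$E\tau\ge\frac{e^{c\sigma N}-2}{8N}.$$

It remains to bound $d$ away from zero before $\tau$. By compactness it suffices to show that the two-player game has no equilibrium with $P\le1/4$. Suppose an equilibrium has $y_i=0$. Some $j$ has $y_j=0<y_{j+1}$, so $u^1_j>0\ge u^1_{i-1}$, and hence $x_{i-1}=0$. By symmetry $y_{i-2}=0$, and repeating the argument gives $y=0$, which is absurd. Thus $y$ has full support, and $\gamma x_{i+1}-x_i$ does not depend on $i$. As $\gamma<1$, this forces $x$ to be uniform and $P=1/3$. *Q.E.D.*

## 5. CONVERGENCE TIME WITH AGGREGATE SHOCKS

### 5.1. *Bounds on the Convergence Time*

From now on the gates are present.

DEFINITION 3: The *convergence time* $L_\varepsilon$ is the infimum of the $L$ for which there is an $N_\varepsilon$ such that
$$E\left[\frac1{L'}\int_0^{L'}d(X(t))\,dt\right]\le\varepsilon\tag{3}$$
for all $L'\ge L$, all $N\ge N_\varepsilon$, and all initial conditions. Convergence is *fast* if $L_\varepsilon<\infty$ for every $\varepsilon>0$.

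THEOREM 2 (AY): *In almost every weakly acyclic game, convergence is fast under every revision protocol.*

THEOREM 3 (AY): *There is an absolute constant $K$ with the following property. If $G$ is weakly acyclic with payoffs in $[0,1]$ and $\delta_G>0$, and $\rho$ is responsive with rate $\lambda$, then for every $\varepsilon>0$,*
$$L_\varepsilon\le K\left[\varepsilon^{-1}\exp\left(\frac{nM^2}{\lambda\delta_G}+B\right)\right]^{KnM^3/(\lambda\delta_G)^2}.\tag{4}$$

Both theorems follow from a single statement, as we check in Section 6.3.

THEOREM 4: *Let $G$ be weakly acyclic and $\delta$-generic for some $\delta>0$, with all gains in $[-1,1]$. Let $\varepsilon,\lambda\in(0,1]$, and suppose that*
$$\rho^p_{ij}(x)\ge\lambda\,g^p_{ij}(x)\quad\text{whenever}\quad g^p_{ij}(x)\ge\frac{\varepsilon\delta^2}{256M}.\tag{5}$$
*Then, for an absolute constant $K$,*
$$L_\varepsilon\le\left[\varepsilon^{-1}(M/\delta)^M e^{B}\right]^{KM^3/(\lambda\delta^2)},\tag{6}$$
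*and one may take $N_\varepsilon=\lceil64M/(\varepsilon\delta)\rceil$.*

### 5.2. *Proof Outline of Theorem 4*

Small neighborhoods of the pure equilibria are absorbing. We show that, whenever the deviation exceeds $\varepsilon/2$, the process enters one of them before an independent alarm rings, with a probability bounded below uniformly in $N$. This bounds the expected total time during which the deviation exceeds $\varepsilon/2$.

To obtain the probability bound, we ask the gates to close and then to open one at a time. A small gain can be relied on to move only a few people. By genericity, however, their move usually creates a larger gain in another population. Once the gain is large enough, we can nearly empty one strategy while keeping a large gain available for the next move. Repeating this leads close to a pure profile, where weak acyclicity takes over.

## 6. PROOF OF FAST CONVERGENCE

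Until Section 6.3, assume the hypotheses of Theorem 4 and let $N\ge N_\varepsilon$. Condition (a) implies $\delta\le1$. Put
$$\theta=\frac{\delta}{8M},\qquad w=1+\frac v2,\qquad\kappa=\frac{w}{\lambda\delta\theta}.$$
Then $w\le\kappa\le8M^3/(\lambda\delta^2)$ and $N\ge8/(\varepsilon\theta)$, and the threshold in (5) equals $\varepsilon\delta\theta/32$.

### 6.1. *Two Counting Lemmas*

Introduce an *alarm* that rings at an independent exponential time of mean one. Say that reaching a set *costs at most* $c$ if $Y$ reaches it before the alarm with probability at least $e^{-c}$. By the strong Markov property and the alarm's lack of memory, the costs of successive targets can be added.

Suppose all gates are closed at state $x$, and let $l\to k$ be a profitable switch in population $q$. In a *round* on this switch, its gate opens and closes again while no other gate flips. If $m=Nx^q_l$ individuals use $l$ at the start, the round has $m+1$ possible *outcomes*: the states in which $0,1,\dots,m$ of them remain at $l$ and the rest have moved to $k$.

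LEMMA 1: *Let a set of outcomes contain a fraction $\phi>0$ of all the outcomes. Reaching this set with all gates closed costs at most*
$$2w+\frac{w}{\rho^q_{lk}(x)}\,\ln\frac1\phi.\tag{7}$$

PROOF: Call the alarm and the gate flips *interruptions*. They arrive at total rate $w$. With probability $(2w)^{-2}\ge e^{-2w}$, the first two open and close the chosen gate. This event is independent of the arrival times and of the individual clocks, and we condition on it.

While the gate is open, only population $q$ moves. Its payoffs are therefore constant, and so is $\rho=\rho^q_{lk}(x)$. Put $a=w/\rho\ge1$. When $j$ individuals remain at $l$, the next switch precedes the next interruption with probability $j\rho/(j\rho+w)=j/(j+a)$. Hence exactly $b$ individuals remain at the end with probability
$$\pi_b=\frac a{b+a}\prod_{j=b+1}^m\frac j{j+a}.$$
Since $\pi_b/\pi_{b-1}=(b-1+a)/b\ge1$, these probabilities are nondecreasing in $b$. Any $h=\phi(m+1)$ outcomes thus have total probability at least
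$$\pi_0+\dots+\pi_{h-1}=\prod_{j=h}^m\frac j{j+a}\ \ge\ \prod_{j=h}^m\left(\frac j{j+1}\right)^a=\phi^a,$$
by Bernoulli's inequality $1+a/j\le(1+1/j)^a$. *Q.E.D.*

Following AY, call a strategy *sizeable* if its share is at least $\theta$. Every population has a sizeable strategy, and a state is *nearly pure* if every population has only one. Let $W(r)$ be the set of states that either are nearly pure or admit a switch between two sizeable strategies with gain at least $\delta r/8$.

LEMMA 2: *If $2/N\le r\le1$, then at most $Nr$ outcomes of any round lie outside $W(r)$.*

PROOF: Let the round be on $l\to k$ in population $q$. Let $x,y\notin W(r)$ be outcomes that differ by the transfer of a share $h$. It suffices to show that $h<r/2$, for then the number of outcomes outside $W(r)$ is less than $1+Nr/2\le Nr$.

Form $z$ from $x$ by moving, in each population, all the mass on nonsizeable strategies to a sizeable one. Then $z$ is not pure, and $\|x-z\|\le2M\theta=\delta/4$. By (2), all gains at $z$ between strategies used in $z$ are less than $\delta/8+\delta/4<\delta$. In particular, $\tilde d(z)\le\delta$. Moreover, some population other than $q$ is mixed in $z$. Otherwise $q$ would be mixed against a pure profile, and (a) would give a gain of at least $\delta$ between two of its used strategies.

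By (b), there are $p\ne q$ and $i,j$ used in $z^p$ with $|C^{pq}_{ij,lk}(z)|\ge\delta$. By (2), $|C^{pq}_{ij,lk}(x)|\ge\delta/2$. Since $x^p=y^p$, the strategies $i,j$ are sizeable in both $x$ and $y$. Therefore
$$\frac{h\delta}2\le|g^p_{ij}(x)-g^p_{ij}(y)|<2\cdot\frac{\delta r}8,$$
and so $h<r/2$. *Q.E.D.*

### 6.2. *Proof of Theorem 4*

Let $\mathcal T$ be the set of states $x$ with $\|x-s\|\le\varepsilon\delta/4$ for some pure equilibrium $s$. At such a state, (a) and (2) show that $d(x)\le\varepsilon/4$ and that nobody gains by leaving $s^p$. Thus $\|x-s\|=2\sum_p(1-x^p_{s^p})$ cannot increase, and $\mathcal T$ is absorbing.

Start from any state with $d>\varepsilon/2$ and any position of the gates. We bound the cost of reaching $\mathcal T$. Every switch used below has gain at least $\varepsilon\delta\theta/32$, so (5) applies to it. The constants in $O(\cdot)$ are absolute.

*Step 1: Closing the gates.* Let $t=\varepsilon/(16n)$. Each gate is closed at time $t$ with probability at least $(1-e^{-t})/2\ge t/4$. The alarm has not yet rung with probability $e^{-t}\ge1/2$. By Markov's inequality, with probability at least $1/2$ there have been at most $2nNt$ revision opportunities, in which case the state has moved by at most $4nt=\varepsilon/4$. These events are independent. Hence reaching a state with $d\ge\varepsilon/4$ and all gates closed costs at most
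$$\ln4+v\ln\frac4t=O\Big(\kappa\ln\frac1{\varepsilon\theta}\Big).$$

*Step 2: Amplifying a gain.* Put $r_j=2^{-j}\theta/2$ and $J=\lceil\log_2(1/\varepsilon)\rceil$, so that $2/N\le\varepsilon\theta/4<r_J\le\varepsilon\theta/2$. We visit $W(r_J),W(r_{J-1}),\dots,W(r_0)$ in turn. To enter $W(r)$, we use a switch whose share $x^q_l$ and gain $g=g^q_{lk}(x)$ satisfy
$$x^q_l\ge2r\quad\text{and}\quad x^q_l\,g\ge\theta\delta r/16.\tag{8}$$
By Lemma 2, the fraction of outcomes in $W(r)$ is $\phi\ge1-r/x^q_l\ge1/2$. Hence $\ln(1/\phi)\le2r/x^q_l$, and the cost (7) is at most
$$2w+\frac{2wr}{\lambda x^q_lg}\le34\kappa.$$

Such a switch is available whenever it is needed. For the first round, (1) gives a switch with $x^q_lg\ge\varepsilon/(4M)=2\varepsilon\theta$. Both factors are at most one, so each is at least $2\varepsilon\theta$, and (8) holds for $r=r_J$. In a later round the state lies in $W(r/2)$. If it is nearly pure, it is already in $W(r)$. If not, there is a switch with $x^q_l\ge\theta\ge2r$ and $g\ge\delta r/16\ge\delta r_J/8$, and (8) holds again.

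Thus reaching $W(\theta/2)$ costs at most $34\kappa(J+1)$.

*Step 3: Reaching a nearly pure state.* Suppose the state is in $W(\theta/2)$ and is not nearly pure. Take a switch $l\to k$ between sizeable strategies with gain at least $\delta\theta/16$. At least $\theta N$ outcomes leave fewer than $\theta N$ individuals at $l$. By Lemma 2, at least $\theta N/2$ of these lie in $W(\theta/2)$. They form a fraction $\phi\ge\theta/4$ of the at most $N+1$ outcomes, so reaching one of them costs at most $2w+16\kappa\ln(4/\theta)$.

The state is now in $W(\theta/2)$ again, with one sizeable strategy fewer. After at most $M$ such rounds it is nearly pure.

*Step 4: Following a better reply path.* Let $s$ be the profile of sizeable strategies in a nearly pure state $x$. Since $\|x-s\|\le\delta/4$, (a) and (2) show that every switch that is profitable at $s$ has gain at least $\delta/2$ at $x$.

If $s$ is not an equilibrium, take the first switch $l\to k$ on a shortest better reply path to one. Accept the outcomes that leave fewer than $\theta N$ individuals at $l$. Each of them is nearly pure, and its profile is the next one on the path. Here $\phi\ge\theta/2$, so the cost is at most $2w+2\kappa\theta\ln(2/\theta)\le6\kappa$. After at most $B$ rounds, $s$ is an equilibrium.

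*Step 5: Entering $\mathcal T$.* For each $q$ and each $l\ne s^q$ whose share is at least $\varepsilon\theta$, hold a round on $l\to s^q$. Accept the outcomes in which that share falls below $\varepsilon\theta$. The state stays nearly pure with profile $s$, so the gain is at least $\delta/2$, and $\phi\ge\varepsilon\theta/2$. There are at most $M$ rounds, with total cost at most
$$2wM+2\kappa M\theta\ln\frac2{\varepsilon\theta}=O\Big(\kappa M+\kappa\ln\frac1{\varepsilon\theta}\Big).$$
At the end $\|x-s\|\le2M\varepsilon\theta=\varepsilon\delta/4$, so $x\in\mathcal T$.

Adding the five steps, reaching $\mathcal T$ costs at most
$$\Lambda=O\Big(\kappa\Big[\ln\frac1\varepsilon+M\ln\frac M\delta+B\Big]\Big).\tag{9}$$

Finally, let $\tau$ be the hitting time of $\mathcal T$. Let $f(y)=E_y[e^{-\tau}]$, with $e^{-\infty}=0$, be the probability of reaching $\mathcal T$ before the alarm when $Y(0)=y$. By the Markov property at each fixed time $t$, every initial condition satisfies
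$$E\int_0^\tau f(Y(t))\,dt=E\int_0^\tau e^{-(\tau-t)}\,dt\le1.$$
Whenever $d(X(t))>\varepsilon/2$, we have $t<\tau$ and $f(Y(t))\ge e^{-\Lambda}$. The expected total time with $d>\varepsilon/2$ is therefore at most $e^\Lambda$.

Since $d\le1$, the left side of (3) is at most $\varepsilon/2+e^\Lambda/L'$. Hence $L_\varepsilon\le2e^\Lambda/\varepsilon$. Together with (9) and $\kappa\le8M^3/(\lambda\delta^2)$, this gives (6). *Q.E.D.*

### 6.3. *Proofs of Theorems 2 and 3*

PROOF OF THEOREM 2: By Proposition 1, we may assume that $G$ is $\delta$-generic for some $\delta>0$. Rescale the payoffs so that all gains lie in $[-1,1]$, keeping the switching probabilities as they are. This only rescales $d$ and $\delta$. Fix $\varepsilon\in(0,1]$. Each ratio $\rho^p_{ij}/g^p_{ij}$ is continuous and positive on the compact set where $g^p_{ij}\ge\varepsilon\delta^2/(256M)$. So (5) holds for some $\lambda\in(0,1]$, and Theorem 4 gives $L_\varepsilon<\infty$. *Q.E.D.*

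PROOF OF THEOREM 3: Since $d\le1$, we may assume $\varepsilon\le1$. If $\lambda\le1$, apply Theorem 4 with $\delta=\delta_G/2$. The bound (6) implies (4), because
$$\Big(\frac M\delta\Big)^M\le\exp\Big(\frac{2M^2}{\delta_G}\Big)\le\exp\Big(\frac{nM^2}{\lambda\delta_G}\Big)\quad\text{and}\quad\frac{M^3}{\lambda\delta^2}\le\frac{4M^3}{(\lambda\delta_G)^2}.$$

If $\lambda>1$, multiply the payoffs by $\lambda$, again keeping the switching probabilities. The gains remain in $[-1,1]$, as Theorem 4 requires, because $\lambda g^p_{ij}\le\rho^p_{ij}\le1$ and $g^p_{ji}=-g^p_{ij}$. The response rate becomes $1$, the index becomes $\lambda\delta_G$, and the deviation can only increase. The preceding argument then gives (4). *Q.E.D.*

## 7. CONCLUSION

The proof separates the roles of the three hypotheses. Aggregate shocks spread the size of a collective switch over its whole range, however large the population is (Lemma 1). Genericity makes most of those sizes leave a usable incentive behind (Lemma 2). Weak acyclicity is needed only once the state is nearly pure.

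The bound also improves. For $\lambda\le1$, and up to absolute constants, the exponent in (6) is smaller than that in (4) by a factor $n/\lambda$, and the term $\exp(nM^2/(\lambda\delta))$ is replaced by $(M/\delta)^M$. A population of order $M/(\varepsilon\delta)$ suffices for every protocol. We make no claim that these bounds are sharp.

## APPENDIX: PROOF OF PROPOSITION 1

We first show that, for almost all payoffs, no cross effect vanishes at any state with $\tilde d(x)=0$. At such a state, each population is indifferent among the strategies it uses.

Fix a cross effect $C=C^{pq}_{ij,lk}$. For each population $r$, fix a nonempty set $A^r\subseteq S^r$ and an element $a^r\in A^r$. The face $F=\prod_r\Delta(A^r)$ has dimension $m=\sum_r(|A^r|-1)$. Let $Z$ be the set of payoff vectors for which some $x\in F$ solves the $m+1$ equations
$$C(x)=0,\qquad g^r_{a^rb}(x)=0\quad\text{for all }r\text{ and all }b\in A^r\setminus\{a^r\}.\tag{10}$$
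The set $Z$ is closed, because $F$ is compact. There are finitely many choices of $C$ and $F$, so it suffices to show that $Z$ is null.

Perturb a given payoff vector in $m+1$ linearly independent directions. For each pair $(r,b)$ in (10), add $c^r_b$ to the payoff of $r$ whenever $r$ plays $b$. In addition, add $t$ to the payoff of $p$ whenever $p$ plays $j$ and $q$ plays $k$. The cross effect becomes $C(x)+t$.

For a given $x$, the first equation in (10) now determines $t$, and each remaining equation then determines one $c^r_b$. All these values are polynomials in $x$. The perturbations that lead into $Z$ therefore form a polynomial image of the $m$-dimensional set $F$ in $\mathbb R^{m+1}$, which is null. By Fubini's theorem, $Z$ is null.

Discard these sets $Z$, together with the finitely many hyperplanes on which a player has equal payoffs at two pure profiles. In any remaining game, (a) holds for small $\delta$, and the function
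$$\tilde d(x)+\min_C|C(x)|$$
is positive on $\chi$. Here the minimum is over all cross effects; if there are none, (b) is vacuous. This function is lower semicontinuous, since a strategy used at $x$ is used at all nearby states. By compactness it is at least $2\delta$ everywhere, for some $\delta>0$. Thus $\tilde d(x)\le\delta$ implies $|C(x)|\ge\delta$ for every cross effect, and (b) holds with any mixed population $p\ne q$. *Q.E.D.*

## REFERENCES

ARIELI, I., AND H. P. YOUNG (2016): "Stochastic Learning Dynamics and Speed of Convergence in Population Games," *Econometrica*, 84, 627–676.

BENAÏM, M., AND J. W. WEIBULL (2003): "Deterministic Approximation of Stochastic Evolution in Games," *Econometrica*, 71, 873–903.

ELLISON, G., D. FUDENBERG, AND L. A. IMHOF (2016): "Fast Convergence in Evolutionary Models: A Lyapunov Approach," *Journal of Economic Theory*, 161, 1–36.

HAJEK, B. (1982): "Hitting-Time and Occupation-Time Bounds Implied by Drift Analysis With Applications," *Advances in Applied Probability*, 14, 502–525.

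HARSANYI, J. C. (1973): "Oddness of the Number of Equilibrium Points: A New Proof," *International Journal of Game Theory*, 2, 235–250.

JOHNSTON, T., M. SAVERY, A. SCOTT, AND B. TARBUSH (2026): "Game Connectivity and Adaptive Dynamics in Many-Action Games," arXiv:2601.05965.

YOUNG, H. P. (1993): "The Evolution of Conventions," *Econometrica*, 61, 57–84.
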